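# An Extrapolated Splitting Framework for Learning Monotone Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to logarithmic factors in the exponent, the complexity of learning monotone decision trees from uniformly random examples. There are three results. (i) A monotone function of $n$ variables with decision tree depth $d$ can be learned to error $\varepsilon$ in time $\widetilde O(n)\exp\{O(\varepsilon^{-1}\sqrt d\log^2(d/\varepsilon))\}$, under any given product distribution. The exponent in the algorithm of O'Donnell and Servedio is $O(d/\varepsilon^2)$. (ii) A monotone function with decision tree size $s$ can be learned under the uniform distribution in time $\widetilde O(n)(s/\varepsilon)^{O(\log\log(s/\varepsilon))}$. For polynomial size and inverse polynomial error, this reduces the time from $n^{O(\log n)}$ to $n^{O(\log\log n)}$. (iii) Together with a lower bound, these results identify $\min\{d,\sqrt d/\varepsilon\}$ as the correct exponent within a factor $O(\log^2 d)$. One algorithm gives both upper bounds. It follows a single branch of a greedy tree far below the depth that any training example reaches, and it computes the splitting scores there from low degree Fourier coefficients. We also treat monotone functions with small DNF and CNF formulas, and weakly dependent ferromagnetic covariates.

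## 1 Introduction

With membership queries, decision trees can be learned in polynomial time under the uniform distribution (Kushilevitz and Mansour, 1993). No such algorithm is known when the learner only receives random examples. The main positive result in that setting concerns monotone targets. O'Donnell and Servedio (2007) learn a monotone function with a decision tree of size $s$ in time $\mathrm{poly}(n)s^{O(1/\varepsilon^2)}$, and the survey of Servedio (2025) still lists this as the state of the art. Two examples show what the bound leaves open.

**Example 1: Large Trees and Constant Error.** Fix $\varepsilon$ and let the target have depth $d$. The bound above is $\mathrm{poly}(n)2^{O(d)}$. If the target depended on only $d$ variables, the factor $2^{O(d)}$ could be replaced by $2^{O(\sqrt d\log d)}$ (Bshouty and Tamon, 1996). A tree of depth $d$, however, can involve exponentially many variables. Is the correct exponent closer to $d$ or to $\sqrt d$?

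**Example 2: Small Trees and Small Error.** Let $s$ and $1/\varepsilon$ both be polynomial in $n$. The bound above is then exponential. To our knowledge, the best available running time is $n^{O(\log n)}$, which is achievable without monotonicity (Ehrenfeucht and Haussler, 1989). Does monotonicity help at this accuracy?

We answer both questions with one procedure.

The first contribution concerns Example 1. We obtain the exponent $O(\varepsilon^{-1}\sqrt d\log^2(d/\varepsilon))$, with running time nearly linear in $n$. For constant error, a monotone tree of size $s$ is thus learned from $s^{o(1)}\log n$ examples.

The second contribution concerns Example 2. We obtain running time $\widetilde O(n)(s/\varepsilon)^{O(\log\log(s/\varepsilon))}$. This is almost polynomial. We do not reach $\mathrm{poly}(n,s,1/\varepsilon)$, and that question remains open.

The third contribution is the resulting characterization. For depth $d$ and every error between $2^{-d}$ and a small constant, the optimal exponent is $\min\{d,\sqrt d/\varepsilon\}$ up to a factor $O(\log^2d)$. The lower bound already holds for functions of $d$ known variables and for learners with membership queries. Hence neither the additional variables nor the absence of queries changes the exponent by more than this factor.

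**Comparison with Related Works:** O'Donnell and Servedio (2007) prove that a monotone tree of depth $d$ has total influence $O(\sqrt d)$. They select $2^{O(\sqrt d/\varepsilon)}$ influential variables and apply the low degree algorithm of Linial et al. (1993) with degree $O(\sqrt d/\varepsilon)$. The two exponents multiply. We use their influence bound, but we select only $\mathrm{poly}(d/\varepsilon)$ variables, separately for each test point. Kelman et al. (2020) show that a function of total influence $I$ is concentrated, up to constant error, on $2^{O(I\log I)}$ Fourier coefficients. The resulting learning algorithm needs membership queries to find them.

Blanc et al. (2021) learn monotone trees properly from random examples in time $\mathrm{poly}(n)(s/\varepsilon)^{O(\log((\log s)/\varepsilon))}$. Feldman (2012), improving on Servedio (2004), learns monotone $s$-term DNF in time $\mathrm{poly}(n)(s\log(s/\varepsilon))^{O(\log(s/\varepsilon))}$. Both bounds are $n^{\Theta(\log n)}$ in Example 2. Unlike Blanc et al. (2021), we do not output a small tree.

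Several of our ingredients are known. Greedy splitting is analyzed through the inequality of O'Donnell et al. (2005) by Blanc et al. (2020a). Its two-function form is combined with noise smoothing by Blanc et al. (2020b, 2022). The square root potential in Appendix A is due to Kearns and Mansour (1999). Growing only the branch of the test point goes back to Friedman et al. (1996), and Blanc et al. (2022) implement it with membership queries. The new step is to compute such a branch from random examples when its probability is far below the reciprocal of the sample size.

Section 2 defines the model and Section 3 describes the algorithm. Section 4 states the guarantees, the first of which is proved in Section 5. Section 6 treats unknown and dependent covariate distributions. The appendices contain the other proofs.

**Notation:** Let $\mu$ be a product distribution on $\{0,1\}^n$ with means $p_i\in(0,1)$, and let $X\sim\mu$. Put $\sigma_i^2=p_i(1-p_i)$, $\phi_i(x)=(x_i-p_i)/\sigma_i$ and $\phi_S=\prod_{i\in S}\phi_i$. The functions $\phi_S$ form an orthonormal basis of $L^2(\mu)$, whose norm is denoted by $\|\cdot\|$. We write $\widehat g(S)=\mathbb E(g\phi_S)$ and $g^{\le D}=\sum_{|S|\le D}\widehat g(S)\phi_S$. The total influence is $\mathrm{Inf}(g)=\sum_S|S|\widehat g(S)^2$. Monotone means nondecreasing in every coordinate. Constants in $O(\cdot)$ are absolute unless stated otherwise.

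## 2 The Learning Model

**Definition 2.1 (Decision tree).** A decision tree queries coordinates adaptively, without repetition, and outputs a value in $\{0,1\}$. Its size is its number of leaves. Its depth is the largest number of queries on any input. Its expected depth is the mean number of queries on input $X$.

Only the function computed by the tree is required to be monotone.

**Definition 2.2 (Learning at cost $B$).** A class of functions $f:\{0,1\}^n\to\{0,1\}$ is $\varepsilon$-learnable at cost $B$ if, for each $\omega\in(0,1/2)$, an algorithm that knows $\mu$ and the parameters of the class does the following.

1. It draws $O(B\log(n/\omega))$ independent examples $(X,f(X))$.
2. It outputs a predictor $h$ that can be constructed, and evaluated at any point, with $O(Bn\log(n/\omega))$ arithmetic operations.
3. With probability at least $1-\omega$ over the examples, $\mathbb P\{h(X)\ne f(X)\}\le\varepsilon$.

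**Remark 2.1.** Under the uniform distribution, a leaf at depth $j$ is reached with probability $2^{-j}$. The expected depth therefore equals the entropy of the leaf in bits, which is at most $\log_2s$ for a tree of size $s$. Fixing coordinates increases neither size nor depth, so this bound also holds for every restriction of the function.

## 3 Extrapolated Splitting

### 3.1 Greedy Splitting Along One Branch

Suppose that the coordinates of a test point $x$ in a set $T$ have been read. For a monotone function $g$, the greedy rule next reads the coordinate $v\notin T$ that maximizes $\mathrm{Cov}\{g(X),X_v\mid X_T=x_T\}$. For a target of depth $d$, the standard analysis needs on the order of $d^2$ such steps, even at constant error. Under the uniform distribution, the cell $\{X_T=x_T\}$ then has probability $2^{-\Omega(d^2)}$. Samples of the size we allow will typically leave it empty.

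We use the identities

$$\mathbb E(g\mid X_T=x_T)=\sum_{S\subseteq T}\widehat g(S)\phi_S(x),\qquad \mathrm{Cov}(g,X_v\mid X_T=x_T)=\sigma_v\sum_{S\subseteq T}\widehat g(S\cup\{v\})\phi_S(x).\tag{3.1}$$

Every coefficient on the right can be estimated from the whole sample. If $g$ is close to a polynomial of degree $D$, about $|T|^D$ terms suffice. The length of the branch then enters the exponent only through its logarithm.

### 3.2 The Algorithm

The parameters are a smoothing level $\rho\in(0,1]$, a degree $D\ge1$, a branch length $m\le n$ and a tolerance $\zeta\in(0,1)$. Put

$$K=\sum_{j\le D}\binom mj\le(m+1)^D,\qquad \xi=\frac{\zeta}{2K}.$$

Draw and store $\lceil8\log\{(n+1)^D/\omega\}\rceil$ groups of $\lceil4/\xi^2\rceil$ examples each. For $|S|\le D$, let $c_S$ be $\rho^{|S|}$ times the median of the group averages of $f(X)\phi_S(X)$. A coefficient $c_S$ is computed only when it is needed.

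Given a test point $x$, start from $T_0=\emptyset$ and define

$$\widetilde M_t=\sum_{S\subseteq T_t,\,|S|\le D}c_S\phi_S(x),\qquad \widetilde C_{t,v}=\sigma_v\sum_{S\subseteq T_t,\,|S|\le D-1}c_{S\cup\{v\}}\phi_S(x)\quad(v\notin T_t).\tag{3.2}$$

For $t<m$, let $v_t$ be the smallest index maximizing $\widetilde C_{t,v}$, and set $T_{t+1}=T_t\cup\{v_t\}$. The prediction is

$$h(x)=\mathbb 1\{\widetilde M_m\ge1/2\}.$$

## 4 Main Results

**Assumption 4.1.** The distribution $\mu$ is a known product distribution, the target $f:\{0,1\}^n\to\{0,1\}$ is monotone, and $0<\varepsilon\le1/2$.

The means $p_i$ may be arbitrarily close to $0$ or $1$. Section 6 removes the requirement that they be known.

**Assumption 4.2.** For some $I\ge1$ and some integer $d\ge1$, we have $\mathrm{Inf}(f)\le I$, and there is a decision tree $f_0$ of depth at most $d$ with $\mathbb P(f\ne f_0)\le\varepsilon/500$.

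The function $f_0$ need not be monotone, and the algorithm never constructs it.

**Theorem 4.1.** Under Assumptions 4.1 and 4.2, $f$ is $\varepsilon$-learnable at cost

$$\exp\Big\{O\Big(\frac I\varepsilon\log^2\frac d\varepsilon\Big)\Big\}.$$

*Proof.* See Section 5. □

**Corollary 4.1.** Under Assumption 4.1, suppose that $f$ has a decision tree of expected depth at most $\Delta$, where $\Delta\ge1$. Then $f$ is $\varepsilon$-learnable at cost

$$\exp\Big\{O\Big(\frac{\sqrt\Delta}\varepsilon\log^2\frac\Delta\varepsilon\Big)\Big\}.$$

One can take $\Delta=d$ for depth $d$, and $\Delta=\log_2s$ for size $s\ge2$ under the uniform distribution.

*Proof.* See Appendix A.1. □

This answers Example 1. For instance, with $\varepsilon$ and $\gamma\in(0,1)$ fixed, monotone trees of depth $(\log n)^{2-\gamma}$ are learned in time $n^{1+o(1)}$. The earlier bound is polynomial only up to depth $O(\log n)$.

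Theorem 4.1 also applies to a class that contains the trees of size $s$. For this class, the monotone DNF algorithms cited above take time $\mathrm{poly}(n)s^{O(\log s)}$ at constant error.

**Corollary 4.2.** Let $\mu$ be uniform and let $\varepsilon$ be fixed. A monotone function having both a DNF with at most $s$ terms and a CNF with at most $s$ clauses, where $s\ge4$, is $\varepsilon$-learnable at cost $s^{O((\log\log s)^2)}$. The implied constant depends on $\varepsilon$.

*Proof.* See Appendix A.2. □

For small $\varepsilon$, we run the algorithm without smoothing. This answers Example 2.

**Theorem 4.2.** Suppose that Assumption 4.1 holds.

(a) If $f$ has a decision tree of depth at most $d$, where $d\ge2$, then it is $\varepsilon$-learnable at cost $d^{O(d)}\varepsilon^{-O(1)}$.

(b) If $\mu$ is uniform and $f$ has a decision tree of size at most $s$, where $s\ge2$, then it is $\varepsilon$-learnable at cost $(s/\varepsilon)^{O(\log\log(s/\varepsilon))}$. The same running time can be achieved with only $(s/\varepsilon)^{O(1)}\log(n/\omega)$ examples.

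*Proof.* See Appendix A.3. □

Lower bounds of the following type are due to Bshouty and Tamon (1996), Blum et al. (1998) and Blais et al. (2015). We include a short proof that covers all the values of $\varepsilon$ we need. It uses the random DNF construction of Talagrand (1996).

**Proposition 4.1.** There are constants $c,\varepsilon_0,d_0>0$ with the following property. Let $\mu$ be uniform, $d_0\le d\le n$ and $0<\varepsilon\le\varepsilon_0$. Any algorithm that learns every monotone function of the first $d$ variables to error $\varepsilon$, with probability at least $2/3$, needs at least $\exp(c\min\{d,\sqrt d/\varepsilon\})$ labels. This holds even with membership queries.

*Proof.* See Appendix A.4. □

Let $B^*$ be the optimal cost for monotone trees of depth $d$ under the uniform distribution. Apply Corollary 4.1 when $\varepsilon\ge d^{-1/2}$ and Theorem 4.2(a) otherwise. Since every function of $d$ variables has depth at most $d$, Proposition 4.1 with $n=d$ gives a lower bound. For large $d$ and $2^{-d}\le\varepsilon\le\varepsilon_0$, we obtain

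$$\Omega\big(\min\{d,\sqrt d/\varepsilon\}\big)\le\log B^*\le O\big(\min\{d,\sqrt d/\varepsilon\}\log^2d\big).$$

## 5 Proof of Theorem 4.1

We first bound the errors of the extrapolated scores along the adaptively chosen branch. We then show that a short branch explains most of the variance of any monotone function that is close to a shallow tree. Finally, we apply both facts to a smoothed version of $f$.

**Step 1: Control the extrapolation error.**

**Lemma 5.1.** With probability at least $1-\omega$, we have $|c_S-\rho^{|S|}\widehat f(S)|\le\xi$ for all $|S|\le D$. The algorithm meets the sample and time bounds of Definition 2.2 with $B=mD^2K^3\zeta^{-2}$.

*Proof.* The variance of $f\phi_S$ is at most one. By Chebyshev's inequality, a group average errs by more than $\xi$ with probability at most $1/4$. By Hoeffding's inequality, the median of $J$ groups does so with probability at most $e^{-J/8}$. A union bound over at most $(n+1)^D$ sets proves the first claim.

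The sample size is $N=O(K^2\zeta^{-2}D\log(n/\omega))$. One prediction uses $O(mnK)$ coefficients, each computed with $O(ND)$ operations. □

From now on the training sample is fixed, and expectations refer to an independent test point $X$. The rule (3.2) is then a deterministic query procedure. Let $\mathcal F_t$ be generated by its first $t$ queries and answers. Given $\mathcal F_t$, the coordinates outside $T_t$ are independent with their original distributions.

For a real function $g$, put

$$M_t=\mathbb E(g\mid\mathcal F_t),\qquad C_{t,v}=\mathrm{Cov}(g,X_v\mid\mathcal F_t)=\sigma_v\mathbb E(g\phi_v\mid\mathcal F_t)\quad(v\notin T_t).$$

Let $e_t$ be the largest of the numbers $|\widetilde M_t-M_t|$ and $|\widetilde C_{t,v}-C_{t,v}|$ for $v\notin T_t$. It is $\mathcal F_t$-measurable, and the choice of $v_t$ gives

$$C_{t,v_t}\ge\max_{v\notin T_t}C_{t,v}-2e_t.\tag{5.1}$$

**Lemma 5.2.** Let $Q$ be a polynomial of degree at most $D$ with $|c_S-\widehat Q(S)|\le a$ for all $|S|\le D$. Then, for every $t\le m$,

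$$\mathbb Ee_t\le\|g-Q\|+aK.$$

*Proof.* Put $r=g-Q$. Given $\mathcal F_t$, the functions $1$ and $\phi_v$, $v\notin T_t$, are orthonormal. Bessel's inequality gives

$$\{\mathbb E(r\mid\mathcal F_t)\}^2+\sum_{v\notin T_t}\{\mathbb E(r\phi_v\mid\mathcal F_t)\}^2\le\mathbb E(r^2\mid\mathcal F_t).$$

Each atom of $\mathcal F_t$ is a subcube, so (3.1) applies to $Q$ on that atom. Comparing with (3.2) and using $\sigma_v\le1$, we get

$$e_t\le\{\mathbb E(r^2\mid\mathcal F_t)\}^{1/2}+a\sum_{j\le D}Z_{t,j},\qquad Z_{t,j}=\sum_{S\subseteq T_t,\,|S|=j}|\phi_S(X)|.$$

The first term has mean at most $\|r\|$ by Jensen's inequality. For the second, $Z_{t,0}=1$, and for $j\ge1$,

$$Z_{t+1,j}=Z_{t,j}+|\phi_{v_t}(X)|\,Z_{t,j-1},\qquad\mathbb E\{|\phi_{v_t}(X)|\mid\mathcal F_t\}\le1.$$

Induction and Pascal's rule give $\mathbb EZ_{t,j}\le\binom tj$. Summing over $j\le D$ proves the lemma. □

This bound involves neither $n$ nor the probability of the cell that the branch has reached.

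**Step 2: Bound the length of the branch.** We use the two-function inequality of O'Donnell et al. (2005) in the following form. Appendix B.1 recalls the proof.

**Lemma 5.3.** Under a product distribution, let $f_0$ be a $\{0,1\}$-valued decision tree of expected depth at most $\Delta$, and let $g$ be a monotone real function. Then

$$\mathrm{Cov}(f_0,g)\le\Delta\max_v\mathrm{Cov}(g,X_v).$$

**Lemma 5.4.** Let $g$ be monotone, and suppose that $\|f_0-g\|\le\beta$ for some $\beta>0$ and some tree $f_0$ of depth at most $d$. Let $m=\min\{n,\lceil d^2/\beta^2\rceil\}$. If $\mathbb Ee_t\le\beta^2/(2d)$ for all $t<m$, then $\|g-M_m\|\le2\beta$.

*Proof.* If $m=n$, then $M_m=g$. Otherwise put $V_t=\|g-M_t\|^2$, which is nonincreasing in $t$. Suppose that $V_m>4\beta^2$. Then, for each $t<m$,

$$\mathbb E\,\mathrm{Cov}(f_0,g\mid\mathcal F_t)=\mathbb E\{f_0(g-M_t)\}=V_t+\mathbb E\{(f_0-g)(g-M_t)\}\ge V_t-\beta\sqrt{V_t}\ge\frac{V_t}2.$$

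On each atom of $\mathcal F_t$, the restriction of $g$ is monotone and the restriction of $f_0$ has depth at most $d$. Lemma 5.3 and (5.1) therefore give

$$\mathbb EC_{t,v_t}\ge\frac{V_t}{2d}-\frac{\beta^2}d\ge\frac{V_t}{4d}.$$

The martingale increment is $M_{t+1}-M_t=(C_{t,v_t}/\sigma_{v_t})\phi_{v_t}(X)$. Since $\sigma_v^2\le1/4$,

$$V_t-V_{t+1}=\mathbb E\big(C_{t,v_t}^2/\sigma_{v_t}^2\big)\ge4(\mathbb EC_{t,v_t})^2\ge\frac{V_t^2}{4d^2}.$$

Dividing by $V_tV_{t+1}\le V_t^2$ yields $1/V_{t+1}-1/V_t\ge1/(4d^2)$. Hence $V_m\le4d^2/m\le4\beta^2$, a contradiction. □

**Step 3: Smooth the target.** Lemma 5.4 needs scores accurate to order $\varepsilon/d$. The influence bound alone does not make the Fourier tail of $f$ that small at the degree we can afford. Smoothing makes the tail decay exponentially and preserves monotonicity.

Put $\eta=\varepsilon/500$ and choose

$$\rho=1-\frac\eta I,\qquad\zeta=\frac\eta d,\qquad D=\Big\lceil\frac I\eta\log\frac2\zeta\Big\rceil,\qquad m=\min\Big\{n,\Big\lceil\frac{d^2}{4\eta}\Big\rceil\Big\}.$$

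Let $g(x)$ be the mean of $f$ when each coordinate of $x$ is independently kept with probability $\rho$ and otherwise redrawn from its marginal. Using the same randomness for two comparable inputs shows that $g$ is monotone. Moreover, $\widehat g(S)=\rho^{|S|}\widehat f(S)$. Since $(1-\rho^j)^2\le(1-\rho)j$,

$$\|f-g\|^2\le(1-\rho)\mathrm{Inf}(f)\le\eta,\qquad\|g-g^{\le D}\|\le\rho^D\le\zeta/2.$$

On the event in Lemma 5.1, Lemma 5.2 with $Q=g^{\le D}$ and $a=\xi$ gives $\mathbb Ee_t\le\zeta$ for all $t\le m$. Assumption 4.2 gives $\|f_0-g\|\le2\sqrt\eta$. Lemma 5.4 thus applies with $\beta=2\sqrt\eta$, and

$$\|f-M_m\|\le\|f-g\|+2\beta\le5\sqrt\eta.$$

A wrong prediction implies $|f-\widetilde M_m|\ge1/2$. By Markov's inequality,

$$\mathbb P(h\ne f)\le\mathbb P(|f-M_m|\ge1/4)+\mathbb P(e_m\ge1/4)\le400\eta+4\zeta<\varepsilon.$$

Finally, $\log K\le D\log(m+1)=O\{(I/\varepsilon)\log^2(d/\varepsilon)\}$. The cost in Lemma 5.1 is therefore as stated in Theorem 4.1. □

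## 6 Extensions to Unknown and Dependent Covariate Distributions

**Corollary 6.1.** For trees of depth $d$, Corollary 4.1 and Theorem 4.2(a) remain valid when the product distribution is unknown, with sample size and running time polynomial in $n$, $1/\omega$ and the stated cost.

*Proof.* The sample size $N$ of the algorithm does not depend on $\mu$. Estimate each $p_i$ by Laplace's add-one rule from $N_0$ further examples, and let $\widetilde\mu$ be the resulting product distribution. This rule has expected Kullback–Leibler loss at most $1/(N_0+1)$ per coordinate.

Take $N_0=\lceil nN/(\omega^3\varepsilon^2)\rceil$. With probability at least $1-\omega$, we have $\mathrm{KL}(\mu\|\widetilde\mu)\le\omega^2\varepsilon^2/N$. By Pinsker's inequality, $\mu$ and $\widetilde\mu$ are then within $\varepsilon$ in total variation, and their $N$-fold products are within $\omega$. Run the algorithm for $\widetilde\mu$ on examples from $\mu$. Its error under $\mu$ is at most $2\varepsilon$ with probability at least $1-3\omega$. Rescaling $\varepsilon$ and $\omega$ completes the proof. □

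Learning under Markov random fields is studied by Kanade and Mossel (2015) and Chandrasekaran and Klivans (2025). We consider the following class.

**Assumption 6.1.** The distribution $\nu$ on $\{0,1\}^n$ is strictly positive. Each conditional probability $F_v(x)=\nu(X_v=1\mid X_{-v}=x_{-v})$ is known, is monotone, and depends on at most $\kappa$ coordinates, where $\kappa\ge1$. For some $\theta<1$, it satisfies $\max F_v-\min F_v\le\theta/\kappa$.

This includes ferromagnetic Ising models of bounded degree with sufficiently weak couplings and arbitrary external fields. The proof below uses the backward exploration of Häggström and Steif (2000). Local samplers are also used to transfer learning results by Chandrasekaran et al. (2026).

**Corollary 6.2.** Under Assumption 6.1, monotone trees of depth $d$ can be learned under $\nu$ to error $\varepsilon$, with probability $1-\omega$ and a randomized predictor, in time

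$$\mathrm{poly}\{n,\log(1/\omega)\}\exp\{O(\varepsilon^{-1}\sqrt d\log^2(d/\varepsilon))\}.$$

The constants depend on $\kappa$ and $\theta$.

*Proof.* See Appendix C. □

# Appendix

## A Proofs of the Other Results in Section 4

### A.1 Proof of Corollary 4.1

The following bound is due to O'Donnell and Servedio (2007). Appendix B.2 recalls the proof in our normalization.

**Lemma A.1.** A monotone $\{0,1\}$-valued function with a tree of expected depth at most $\Delta$ has total influence at most $\sqrt\Delta/4$.

Cut the tree at depth $d=\lceil500\Delta/\varepsilon\rceil$ and label the new leaves arbitrarily. By Markov's inequality, this changes the output with probability at most $\varepsilon/500$. Now apply Theorem 4.1 with $I=\sqrt\Delta$. □

### A.2 Proof of Corollary 4.2

Put $w=\lceil\log_2(1000s/\varepsilon)\rceil$. Let $\mathcal A$ consist of the DNF terms of width at most $w$. Let $\mathcal B$ consist of the negations of the CNF clauses of width at most $w$. We may assume that each of these conjunctions is satisfiable. A member of $\mathcal A$ forces $f=1$ and a member of $\mathcal B$ forces $f=0$, so the two must conflict on some variable.

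Call a conjunction live if the answers seen so far have not falsified it. While both families have a live member, query all remaining variables of one live member of $\mathcal A$. At termination, output $1$ if $\mathcal A$ has a live member, and $0$ otherwise.

The conflicting variable of two live conjunctions has not yet been queried. Each round therefore queries a new variable of every live member of $\mathcal B$. There are at most $w$ rounds, so the depth is at most $w^2$. An error requires a discarded conjunction to be satisfied, which has probability at most $2s2^{-w}\le\varepsilon/500$.

Under the uniform distribution, every $s$-term DNF has total influence $O(\log s)$ (Boppana, 1997). Theorem 4.1 with $I=O(\log s)$ and $d=w^2$ gives the claim. □

### A.3 Proof of Theorem 4.2

Take $\rho=1$ and $g=f$. The branch length in Lemma 5.4 is polynomial in $1/\varepsilon$, and we now need it to be logarithmic.

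**Lemma A.2.** Suppose that $f$ is monotone and every restriction of $f$ has a tree of expected depth at most $\Delta$, where $\Delta\ge1$. Put

$$\zeta=\frac{\varepsilon^2}{64\Delta},\qquad m=\min\{n,\lceil8\Delta^2\log(1/\varepsilon)\rceil\}.$$

If $\mathbb Ee_t\le\zeta$ for all $t\le m$, then $\mathbb P(h\ne f)\le\varepsilon$.

*Proof.* Put $G_t=\sqrt{M_t(1-M_t)}$. Since $f$ is Boolean, $G_t^2=\mathrm{Var}(f\mid\mathcal F_t)$. If $G_t=0$, then $G_{t+1}=0$. Otherwise let $P_y$ be the law of $X_{v_t}$ given $\mathcal F_t$ and $f=y$, and put

$$\alpha_t=P_1(1)-P_0(1)=C_{t,v_t}/G_t^2.$$

By Bayes' rule,

$$\mathbb E(G_{t+1}\mid\mathcal F_t)=G_t\sum_{b\in\{0,1\}}\sqrt{P_1(b)P_0(b)}\le G_t\sqrt{1-\alpha_t^2}.\tag{A.1}$$

The inequality is the usual comparison of Hellinger affinity with total variation distance.

Lemma 5.3 and (5.1) give $C_{t,v_t}\ge G_t^2/\Delta-2e_t$. Put $\gamma=1/(8\Delta^2)$. If $e_t\le G_t^2/(4\Delta)$, then $\alpha_t\ge1/(2\Delta)$ and (A.1) is at most $(1-\gamma)G_t$. Otherwise $G_t<2\sqrt{\Delta e_t}$, and (A.1) is at most $G_t$. In every case,

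$$\mathbb E(G_{t+1}\mid\mathcal F_t)\le(1-\gamma)G_t+2\gamma\sqrt{\Delta e_t}.$$

If $m<n$, taking expectations and iterating gives

$$\mathbb EG_m\le\tfrac12e^{-\gamma m}+2\sqrt{\Delta\zeta}\le\tfrac34\varepsilon.$$

If $m=n$, then $G_m=0$.

Given $\mathcal F_m$, the best prediction has error $\min\{M_m,1-M_m\}\le G_m$. If $h$ differs from it, then $1/2$ lies between $M_m$ and $\widetilde M_m$, so the additional error $|2M_m-1|$ is at most $2e_m$. Hence $\mathbb P(h\ne f)\le3\varepsilon/4+2\zeta\le\varepsilon$. □

**Part (a).** Take $\Delta=D=d$. The function $f$ has degree at most $d$, so Lemmas 5.1 and 5.2 with $Q=f$ verify the hypothesis of Lemma A.2. Put $L=\log(e/\varepsilon)$. Then $m+1\le12d^2L$ and $L^d\le d!\,e^L$. Thus $K\le(12d^2)^d\,d!\,e/\varepsilon$, and Lemma 5.1 gives the stated cost.

**Part (b).** Take $\Delta=\log_2s$, as Remark 2.1 permits, and $D=\lceil\log_2(4s/\zeta^2)\rceil$. Cutting the tree at depth $D$ gives a Boolean function of degree at most $D$ that differs from $f$ with probability at most $s2^{-D}$. Therefore $\|f-f^{\le D}\|\le\zeta/2$. Lemmas 5.1 and 5.2 with $Q=f^{\le D}$ again verify the hypothesis of Lemma A.2. Here $D=O(\log(s/\varepsilon))$ and $m=O(\log^3(s/\varepsilon))$, which gives the stated cost.

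To reduce the sample size, use $\xi=\zeta^2/(12s)$ instead, and replace $c_S$ by zero whenever $|c_S|\le2\xi$. On the event that all the original estimates are within $\xi$, the new coefficients satisfy

$$|c_S-\widehat f(S)|\le\min\{3\xi,|\widehat f(S)|\}.$$

The absolute Fourier coefficients of the indicator of a leaf sum to one, so $\sum_S|\widehat f(S)|\le s$. For $Q=\sum_{|S|\le D}c_S\phi_S$, this gives $\|Q-f^{\le D}\|^2\le3\xi s=\zeta^2/4$. Lemma 5.2 with $a=0$ yields $\mathbb Ee_t\le\zeta$. The sample size is now $O(s^2\zeta^{-4}D\log(n/\omega))$. □

### A.4 Proof of Proposition 4.1

Let $k\in\{d-1,d\}$ be even, and identify $x\in\{0,1\}^k$ with its set of ones. For some absolute $c_1\in(0,1)$ and all large $k$, each level $|x|=k/2+j$ with $0\le j\le\sqrt k$ has probability at least $c_1/\sqrt k$. Put

$$\varepsilon_0=c_1/100,\qquad b=\lceil50\varepsilon\sqrt k/c_1\rceil\le\sqrt k,\qquad w=\lfloor k/(8b)\rfloor.$$

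Then $w\ge\lfloor\sqrt k/8\rfloor$ and $w=\Omega(\min\{d,\sqrt d/\varepsilon\})$. The band $H=\{x:k/2\le|x|<k/2+b\}$ has probability at least $c_1b/\sqrt k$.

A uniformly random $w$-subset of the $k$ coordinates lies in a given $x$ of size $k/2+j$ with probability $\pi_j=\binom{k/2+j}{w}/\binom kw$. We have $\pi_0\le2^{-w}$ and, for $0\le j<b$,

$$1\le\pi_j/\pi_0\le(1+4b/k)^w\le2.$$

Draw $J=\lfloor1/(4\pi_0)\rfloor$ such subsets $A_1,\dots,A_J$ independently. For large $k$, $J\pi_j\in[1/8,1/2]$. Each $x\in H$ therefore contains exactly one of the subsets with probability at least $J\pi_j(1-J\pi_j)\ge1/10$.

Let $U_i$ be the set of points of $H$ that contain $A_i$ and none of the other subsets. We can fix the subsets so that

$$u:=\sum_i\mu(U_i)\ge\frac{\mu(H)}{10}\ge\max\Big\{5\varepsilon,\frac{c_1}{10\sqrt k}\Big\}.$$

The sets $U_i$ are disjoint, and $\mu(U_i)\le2^{-w}$.

For $z\in\{0,1\}^J$, let $f_z$ be $0$ below the band and $1$ above it. Within the band, let $f_z(x)=1$ exactly when $A_i\subseteq x$ for some $i$ with $z_i=1$. This function is monotone and equals $z_i$ on $U_i$.

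Choose $z$ uniformly. For a fixed predictor $h$, the errors on the sets $U_i$ are independent, lie in $[0,\mu(U_i)]$, and have total mean $u/2$. Hoeffding's inequality gives

$$\mathbb P_z\{\mu(h\ne f_z)\le\varepsilon\}\le\exp\Big\{-\frac{2(u/4)^2}{2^{-w}u}\Big\}=\exp(-u2^w/8).$$

Fix the learner's internal randomness and the locations of its random examples. If it sees at most $q$ labels, it has at most $2^q$ possible outputs. Averaging over the fixed randomness, success probability $2/3$ requires $2^q\exp(-u2^w/8)\ge2/3$. For large $k$, this forces $q\ge2^{w/2}$. □

## B Proofs of Lemmas 5.3 and A.1

### B.1 Proof of Lemma 5.3

Let $X$ and $Y$ be independent with law $\mu$. Suppose that the tree queries $i_1,\dots,i_\tau$ on input $X$. For $0\le t\le\tau$, let $U^t$ agree with $X$ on $\{i_{t+1},\dots,i_\tau\}$ and with $Y$ elsewhere. Then $U^0\sim\mu$, $f_0(U^0)=f_0(X)$ and $U^\tau=Y$. Hence

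$$\mathrm{Cov}(f_0,g)=\mathbb E\big[\{f_0(X)-\tfrac12\}\{g(U^0)-g(Y)\}\big]\le\frac12\,\mathbb E\sum_{t=1}^\tau|g(U^{t-1})-g(U^t)|.$$

Condition on the first $t-1$ answers, and suppose that the next query is $v$. The vector $U^{t-1}$ has law $\mu$, because each of its coordinates is either a fresh coordinate of $X$ or a coordinate of $Y$. The vector $U^t$ is obtained by replacing coordinate $v$ with the independent value $Y_v$.

Let $\partial_vg\ge0$ be the change in $g$ when coordinate $v$ moves from $0$ to $1$. The conditional mean of the $t$-th summand is $2\sigma_v^2\mathbb E\partial_vg=2\mathrm{Cov}(g,X_v)$. Consequently,

$$\mathrm{Cov}(f_0,g)\le\sum_v\mathbb P(v\text{ is queried})\,\mathrm{Cov}(g,X_v).$$

The covariances are nonnegative and the probabilities sum to the expected depth. □

### B.2 Proof of Lemma A.1

Since $\partial_vf\in\{0,1\}$,

$$\mathrm{Inf}(f)=\sum_v\sigma_v^2\,\mathbb E(\partial_vf)^2=\sum_v\mathrm{Cov}(f,X_v).$$

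Let $Z$ be the sum of $X_v-p_v$ over the coordinates that the tree queries. Given the leaf, $f$ is constant and each unqueried $X_v-p_v$ has mean zero. Thus $\mathrm{Inf}(f)=\mathrm{Cov}(f,Z)$. The variable $Z$ is a stopped martingale whose increments have conditional variance at most $1/4$, so $\mathbb EZ^2\le\Delta/4$. The Cauchy–Schwarz inequality and $\mathrm{Var}(f)\le1/4$ finish the proof. □

## C Proof of Corollary 6.2

**A monotone representation.** Run $R$ sweeps of the Gibbs sampler, each updating the coordinates in the order $1,\dots,n$. An update of $v$ draws a uniform $U\in[0,1]$ and sets $x_v=\mathbb 1\{U>1-F_v(x)\}$.

The threshold $1-F_v(x)$ takes $q_v\le2^\kappa$ distinct values, all in $(0,1)$. Only the number $\ell$ of these values below $U$ matters. Generate $\ell$ as the number of leading ones in a string of $q_v$ independent bits, where bit $j$ has mean $\mathbb P(\ell\ge j\mid\ell\ge j-1)$.

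Let $W$ collect the bits of all updates, and let $\Phi(x^0,W)$ be the final state from the start $x^0$. The vector $W$ has a known product law, and $\Phi$ is monotone. Hence $f^*(W)=f(\Phi(0,W))$ is monotone.

**Expected depth.** Call an update open if $0<\ell<q_v$. This has probability at most $\theta/\kappa$. The outcome of any other update is determined by its own bits. To evaluate an open update, recursively evaluate the latest earlier updates of the at most $\kappa$ coordinates on which $F_v$ depends. Use the initial value of a coordinate that has no earlier update.

Answer each query of the tree for $f$ in this way, storing all outcomes. Let $A$ be the number of distinct updates examined, and let $A'$ be the number of open ones among them. Then $A\le d+\kappa A'$. Each newly examined update has fresh bits, so $\mathbb EA'\le(\theta/\kappa)\mathbb EA$. Since $A\le nR$ is bounded, we get $\mathbb EA\le d/(1-\theta)$. Thus $f^*$ has expected depth at most $2^\kappa d/(1-\theta)$.

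The exploration from one final coordinate can reach the initial state only through a chain of at least $R$ open updates. There are at most $\kappa^{R-1}$ choices for the first $R$ updates of such a chain. Therefore $\Phi(x^0,W)$ is the same for all $x^0$, except with probability at most $n\theta^R$.

**Transforming the examples.** Let $X^0\sim\nu$ be independent of $W$. Then $X=\Phi(X^0,W)$ has law $\nu$, and we can sample $W$ given $X$ in two stages. Each single-coordinate update is reversible for $\nu$, so running the updates in reverse order from $X$ generates the earlier states. Given all the states, the bit strings of the updates are independent, each conditioned on producing its observed outcome.

This turns an example $(X,f(X))$ into a pair $(W,f(X))$. The vector $W$ has exactly the required product law, and the label equals $f^*(W)$ except with probability $n\theta^R$.

Apply Corollary 4.1 to $f^*$ with error $\varepsilon/2$ and failure probability $\omega/2$. Let $B$ be its cost, so that its sample size is $N=O(B\log(nR/\omega))$. A choice $R=O(\log(nB/(\varepsilon\omega)))$ ensures $n\theta^R\le\min\{\varepsilon/2,\omega/(2N)\}$. All training labels then agree with $f^*$ with probability at least $1-\omega/2$.

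To predict at $x$, sample $W$ given $X=x$ and apply the learned predictor. With probability at least $1-\omega$ over the training, its error is at most $\varepsilon/2+n\theta^R\le\varepsilon$. □
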